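# The Capacity of Gates: An exact law for trading depth against width in deep gated networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Experiments with deep gated networks show that a network can learn when its weights stay at their random initial values and only its gates adapt. We determine how much information the gates can put into such a network. Consider a He-initialised network with $k$ inputs, $k$ outputs, width $w$, depth $d$ and binary gates, and let $w_c=k^{3/2}/\sqrt{24\ln 2}$. When $w$ is proportional to $k^{3/2}$ and exceeds $w_c$, each gate stores $1-(w_c/w)^2+o(1)$ bits: as depth grows, the best gating approximates an invertible target matrix to error $2^{-(wd/k^2)(1-(w_c/w)^2+o(1))}$. Below $w_c$, the error stays bounded away from zero. We also prove a finite-depth result. If $w\ge Ck^{3/2}$, then depth $O(\ln w+k^2\ln(1/\epsilon)/w)$ suffices to approximate all contractions simultaneously, which is optimal up to a constant factor and the $\ln w$ term.

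## 1 Introduction

Given a target matrix $T\in\mathbb R^{k\times k}$ and a deep network whose weights are random and frozen, we ask how closely the network can be made to compute $x\mapsto Tx$ by opening and closing its neurons. The question joins two observations of Lakshminarayanan and Singh (2020a).

1. *Gate adaptation.* Training the gates alone gave $56\%$ test accuracy on CIFAR-10. They took this as evidence that the winning lottery ticket resides in the gates.
2. *The depth phenomena.* Depth decorrelates different active sub-networks, which helps. It also accumulates fluctuations in the Gram matrix, which hurts.

We show that the balance between the two effects of depth determines what gate adaptation can achieve.

**Deep Gated Networks (DGNs):** A *gating* $G=(S_1,\dots,S_{d-1})$ lists the set $S_l\subseteq[w]$ of open gates in each hidden layer. Let $\Pi_S$ be the coordinate projection onto $S$.

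| Quantity | Definition |
|---|---|
| Input | $z(0)=x\in\mathbb R^k$ |
| Hidden layers | $z(l)=\Pi_{S_l}\Theta(l)z(l-1)\in\mathbb R^w$ |
| Output | $\Theta(d)z(d-1)=J_Gx\in\mathbb R^k$ |

**Path-View:** The entry $J_G(i,j)$ is the total strength of the open paths from input $j$ to output $i$. Every linear piece of a ReLU network with weights $\Theta$ has Jacobian $J_G$ for some $G$, whatever the biases are. With $\|\cdot\|$ the operator norm, we study
$$\epsilon_d(T)=\min_G\|J_G-T\|.$$

**Result I (Capacity):** How much is one more layer worth?

It offers $2^w$ choices. It also pushes the singular values of $J_G$ apart, and only a fraction of about $e^{-k^3/(24w)}$ of the choices avoid this. We prove that, to leading order, all the remaining information can be turned into accuracy (Theorem 3.1):
$$k^2\ln\frac1{\epsilon_d(T)}\ \approx\ d\left(w\ln2-\frac{k^3}{24w}\right).$$

**Result II (Finite depth):** How soon can depth replace width?

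Almost as soon as counting allows. At width $Ck^{3/2}$, a single random network of depth $O(\sqrt k\ln(1/\epsilon))$ can be gated to within $\epsilon$ of every contraction (Theorem 4.1). It has $O(\ln(1/\epsilon))$ gates per matrix entry.

**Scope:** We prove that the gatings exist. We do not claim that gradient descent finds them. Result I lets $d\to\infty$ at a fixed large $k$ and gives no practical bound on the required depth. Result II gives such a bound, with unoptimised constants.

**Organisation:** Section 2 studies signal propagation over all gatings. Sections 3 and 4 contain the two results. All proofs are in the Appendix.

## 2 Deep Information Propagation with Frozen Weights

**Assumption 1.** The weights are independent $N(0,\sigma^2)$ variables with $\sigma^2=2/w$.

In Sections 2 and 3, $w=\lfloor\alpha k^{3/2}\rfloor$ with $\alpha>0$ fixed, and $o(1)$ refers to $k\to\infty$. Put
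$$R(\alpha)=\ln2-\frac1{24\alpha^2},\qquad \alpha_c=(24\ln2)^{-1/2}\approx0.245.$$
We write $s_{\min}$ for the least singular value and $|v|$ for the Euclidean norm of a vector. A *frame* is a $w\times k$ matrix with orthonormal columns.

**Drift:** For a matrix $Z$ with $k$ independent columns, let $r_1,\dots,r_k>0$ be the diagonal of the triangular factor in its QR decomposition. The *drift* of $Z$ is $\xi(Z)=(\ln r_i^2)_{i\le k}$. A layer maps the current frame $U$ to $Z=\Pi_S\Theta U$, whose Q-factor is the next frame. Triangular factors multiply, so drifts add.

**Why does depth hurt?** Typical drifts favour the first columns over the last. A gating that reaches an invertible target must cancel this bias.

**Lemma 2.1.** *Let $T$ be invertible and $\epsilon\le s_{\min}(T)/2$. For large $k$ and every $d\ge2$,*
$$\Pr[\epsilon_d(T)\le\epsilon]\le C_{k,w,T}\,\epsilon^{k^2}\exp\big((d-1)w(R(\alpha)+o(1))\big),$$
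*where the $o(1)$ does not depend on $d,\epsilon,T$.*

**Why does depth help?** Different gatings produce nearly orthogonal frames, which test the next weight matrix almost independently. The next lemma makes this precise for arbitrary events.

**Lemma 2.2 (Hitting).** *Let $W$ be a standard Gaussian matrix, and let $U_1,\dots,U_N$ be frames with $\|U_i^\top U_j\|\le1/4$ for $i\ne j$. If the event $E_i$ depends only on $WU_i$, then*
$$\Pr[\text{no }E_i\text{ occurs}]\le\frac4{4+\sum_i\Pr[E_i]^2}.$$

Call a gating *balanced* if it opens $\lceil(w+k)/2\rceil$ gates in every layer.

**Lemma 2.3 (Steering).** *Let $\alpha>\alpha_c$ and $0<\eta<R(\alpha)$. There are $\ell\in\mathbb N$ and $c_*>0$, depending only on $\alpha,\eta$, with the following property. Feed a frame $U_0$ into $\ell$ fresh layers, and fix a unit vector $\theta\in\mathbb R^k$. With probability $1-o(1)$, uniformly in $U_0$ and $\theta$, at least $e^{\ell w(R(\alpha)-\eta)}$ balanced gatings have total drift within $c_*/2$ of $c_*\theta$.*

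## 3 Capacity of Gate Adaptation

**Theorem 3.1 (Capacity).** *Fix $\alpha,\eta>0$. For all sufficiently large $k$ and every invertible $T\in\mathbb R^{k\times k}$, the following hold with probability tending to $1$ as $d\to\infty$.*

*(i) If $\alpha>\alpha_c$, then $\left|\dfrac{k^2}{wd}\ln\dfrac1{\epsilon_d(T)}-R(\alpha)\right|\le\eta$.*

*(ii) If $\alpha<\alpha_c$, then $\epsilon_d(T)\ge s_{\min}(T)/2$.*

In bits, the capacity per gate is $R(\alpha)/\ln2=1-(\alpha_c/\alpha)^2$.

**Blocks:** Opening only the first $k$ gates of a layer cuts the network into two independent networks with $k$ inputs and $k$ outputs. We call such pieces *blocks*. Their matrices multiply.

Fix $\alpha>\alpha_c$, $0<\eta<R(\alpha)/5$ and a sufficiently large $k$. In the next two lemmas, constants may depend on these three quantities. Let
$$\mathcal K_r=\{X:\|X\|\le e^r,\ \|X^{-1}\|\le e^r\}.$$
For a set $A$ of invertible matrices, $|A|=\int_A|\det X|^{-k}dX$ is its Haar measure. It is invariant under inversion and under multiplication on either side.

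**Lemma 3.2.** *There is $\gamma>0$ such that the following holds for all large $n$ and each $X\in\mathcal K_{3\gamma n}$. With probability $1-O(1/n)$, a block of depth $n$ has at least $e^{nw(R(\alpha)-2\eta)}$ balanced gatings with $J_GX\in\mathcal K_{\gamma n}$.*

These gatings move a small set to essentially disjoint places.

**Lemma 3.3.** *Let $\vartheta=1/(8k^2)$. For all large $n$ and each measurable $A\subseteq\mathcal K_{3\gamma n}$, a block of depth $n$ satisfies, with probability $1-O(1/n)$,*
$$\Big|\mathcal K_{\gamma n}\cap\bigcup_GJ_GA\Big|\ge\min\big\{e^{nw(R(\alpha)-3\eta)}|A|,\ e^{-Cn}|A|^{1-\vartheta}\big\}.$$

Iterating Lemma 3.3 grows an $\epsilon$-ball to a set of constant measure at the optimal rate. A number of further layers that does not depend on $\epsilon$ then reaches the prescribed target.

## 4 Understanding the role of finite depth

In this section, $k$ and $w$ are arbitrary and all constants are absolute. Let $\mathbb B=\{T\in\mathbb R^{k\times k}:\|T\|\le1\}$, and let vol denote Lebesgue measure.

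**Theorem 4.1 (All targets).** *There are $c,C>0$ such that the following holds. Let $0<\epsilon\le1/2$ and*
$$w\ge Ck^{3/2},\qquad d\ge C\left(\ln w+\frac{k^2\ln(1/\epsilon)}w\right).$$
*With probability at least $1-Cd\,e^{-cw^{2/3}}$, we have $\epsilon_d(T)\le\epsilon$ for every $T\in\mathbb B$.*

**Optimality:** Covering $\mathbb B$ takes at least $\epsilon^{-k^2}$ balls of radius $\epsilon$. Hence $w(d-1)\ge k^2\log_2(1/\epsilon)$ is necessary for any choice of weights.

The main step shows that a short block hits any set that is not too small, however irregular the set is.

**Lemma 4.2.** *There are $c_0,c,C,C_1>0$ with the following property. Suppose*
$$C_1(k^2/w+\ln w)\le D\le w/(C_1k),$$
*and let $A\subseteq3\mathbb B$ satisfy $\mathrm{vol}(A)\ge e^{-c_0wD}\mathrm{vol}(\mathbb B)$. With probability at least $1-Ce^{-cw/D}$, a block of depth $D$ has a gating with $J_G\in A$.*

The lower bound on $D$ supplies enough gates. The upper bound keeps the Gram matrices well conditioned.

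**ReLU networks:** On bounded inputs, a bias can hold a gate open or closed. This gives the following consequence.

**Corollary 4.3.** *Let $0<\epsilon\le1/2$, $w\ge Ck^{3/2}$ and $d\ge CL(\ln w+k^2\ln(L/\epsilon)/w)$. With probability at least $1-Cd\,e^{-cw^{2/3}}$, the ReLU network with weights $\Theta$ has the following property. For every ReLU network $f$ built from $L$ affine maps $x\mapsto T_ix+b_i$ on $\mathbb R^k$, with $\|T_i\|\le1$ and $|b_i|\le1$, some choice of biases approximates $f$ to within $\epsilon$ on the unit ball.*

## 5 Related Work

Fiat et al. (2019) separated gates from weights. Lakshminarayanan and Singh (2020a,b) developed the deep version and the path-view. Their theory concerns kernels at initialisation, and their evidence for gate-only learning is experimental. The first of their papers uses $\pm\sigma$ weights, whereas our proofs need Gaussian weights. Haas et al. (2026) study how singular values separate under fixed gates. We optimise over all gatings.

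The closest work is Giannou et al. (2023), who reproduce a width-$k$ network exactly by tuning a real scale and shift at each neuron. They use width $k^2$, or narrower networks with skip connections. In comparison, we use one bit per neuron and no skip connections, and we determine the optimal rate. Williams et al. (2024) prove universality of bias-only learning at very large widths and leave the scaling open. Corollary 4.3 gives a quantitative answer for deep networks.

Following Frankle and Carbin (2019), Malach et al. (2020) and Pensia et al. (2020) proved that pruning individual weights suffices for approximation. For structured pruning, da Cunha et al. (2023) obtain polynomial overhead, and Ferre' et al. (2026) separate neuron pruning from weight pruning. Our gates may stay open at a negative pre-activation, which pruning a ReLU network does not allow. The subset-sum method used in much of this literature works within a layer. It cannot reach our regime, where a layer has far fewer than $k^2$ gates.

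Several of our tools are borrowed. The QR analysis of Gaussian products is classical (Newman, 1986). Combining a weak second-moment bound with concentration is due to Frieze (1990). Lemma 2.2 resembles Sudakov's minoration, and its proof follows the stochastic-calculus approach of Barthe and Maurey (2000).

## 6 Conclusion

For DGNs with frozen Gaussian weights, we obtained:

(i) the asymptotic number of bits stored per gate, $1-(w_c/w)^2$;

(ii) the width $w_c$ at which this capacity vanishes;

(iii) an essentially optimal depth for reaching all contractions.

Whether these gatings can be found efficiently remains open.

# Appendix

We use four standard facts.

**(F1)** The QR diagonal of an $m\times k$ standard Gaussian matrix, $m\ge k$, has independent entries with $r_i^2\sim\chi^2_{m-i+1}$.

**(F2)** A $1$-Lipschitz function $f$ of a standard Gaussian vector satisfies $\mathbb Ee^{t(f-\mathbb Ef)}\le e^{t^2/2}$. In particular, the distance to a set of probability $p$ is at most $\sqrt{2\ln(1/p)}+t$, except with probability $e^{-t^2/2}$.

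**(F3)** The singular values of an $m\times k$ standard Gaussian matrix lie within $\sqrt k+t$ of $\sqrt m$, except with probability $2e^{-t^2/2}$.

**(F4)** Applying an odd $L$-Lipschitz function to the singular values is an $L$-Lipschitz map in the Frobenius norm $\|\cdot\|_F$.

## A Results in Section 2

### Proof of Lemma 2.1

Fix a gating. We may assume that every layer opens at least $k$ gates, since otherwise $J_G$ is singular. Write $J_G=NP$, where $P$ is the triangular factor after layer $d-1$, with diagonal $(r_i)$, and $N$ is an independent $k\times k$ Gaussian matrix. Given $P$, the density of $J_G$ on the $\epsilon$-ball around $T$ is at most $C\prod_ir_i^{-k}e^{-c/r_i^2}$, with $c,C$ depending on $k,w,T$.

Put
$$\kappa=\frac{k(k^2-1)}{24w},\qquad s=\frac\kappa k\le\frac k{24},\qquad u_i=\frac{2i-k-1}4.$$
Since $2(u_i-s)\ge-k$, the density is at most $C\prod_ir_i^{2(u_i-s)}$. By (F1), the expectation of this product factorises over layers. A layer with $m$ open gates contributes
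$$\Lambda(m)=(2\sigma^2)^{-\kappa}\frac{\Gamma(x-s)^k}{\prod_i\Gamma(x-u_i)},\qquad x=\frac{2m-k+1}4.$$
We have $\sum u_i=0$, $\sum u_i^2=\kappa w/2$, and $(\ln\Gamma)''\ge2/m$ on $(0,m/2]$. Therefore
$$\sum_i\ln\Gamma(x-u_i)\ge k\ln\Gamma(x)+\frac{\kappa w}{2m}.$$
Also $(\ln\Gamma)'(z)\ge\ln(z-1/2)$, and $4(x-s-1/2)\ge2m-3k/2$ for $k\ge3$. With $y=2m/w$, we obtain
$$\ln\Lambda(m)\le-\kappa\left[\ln y+\frac1y+\ln\Big(1-\frac{3k}{4m}\Big)\right].$$
If $m\ge w/100$, the bracket is at least $1-o(1)$. Otherwise it is at least $46-\ln4$. The ball has volume $C\epsilon^{k^2}$, so summing over at most $2^{w(d-1)}$ gatings proves the lemma. ∎

### Proof of Lemma 2.2

Realise $W$ as the time-one value of a matrix Brownian motion $B_t$, and let $M_i(t)=\Pr[E_i\mid B_t]$. Then $dM_i=\langle H_i,dB\rangle$ with $H_i=H_iU_iU_i^\top$. Hence $|\langle H_i,H_j\rangle|\le\frac14\|H_i\|_F\|H_j\|_F$ for $i\ne j$.

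Put $V=\sum M_i^2$ and $h=\sum\|H_i\|_F^2$. Since $0\le M_i\le1$, Cauchy–Schwarz gives
$$\Big\|\sum_iM_iH_i\Big\|_F^2\le(1+V/4)h.$$
By Itô's formula, the $dt$ coefficient of $1/(4+V)$ is
$$-\frac h{(4+V)^2}+\frac{4\|\sum_iM_iH_i\|_F^2}{(4+V)^3}\le0.$$
Thus $1/(4+V)$ is a bounded supermartingale. At time one, $V$ counts the events that occur, so $\frac14\Pr[V(1)=0]\le1/(4+V(0))$. ∎

### Proof of Lemma 2.3

Let $m=\lceil(w+k)/2\rceil$ and $b_i=(2i-k-1)/w$. Then $|b|^2\to1/(3\alpha^2)$ and $\binom wm=2^{w(1-o(1))}$. Write $\Theta=\sigma W$. We grow a population of gatings over $\ell$ layers, where $\ell$ is independent of $k$ and is chosen in Step 5.

**Step 1: Free layers.** For a fixed frame $U$ and $m$-set $S$, (F1) gives $\mathbb E|\xi(Z)+b|^2=o(1)$ for $Z=\Pi_S\Theta U$. By Markov's inequality, with probability $1-o(1)$ at least half of all one-layer extensions of the population have drift $-b+o(1)$ in that layer.

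**Step 2: Selecting layers.** Let $\lambda\in[1,2]$ and a small $\tau>0$ satisfy
$$\rho:=\ln2-\lambda^2/(24\alpha^2)-2\tau>0.$$
Suppose the population has $N$ frames, and all but an $e^{-w}$ fraction of ordered pairs satisfy $\|U^\top U'\|_F^2\le\tau k$. We claim that, with probability $1-o(1)$, at least $Ne^{\rho w}$ extensions have drift within $C\sqrt\tau$ of $(\lambda-1)b$. Here $C$ depends only on $\alpha$.

Let $B=\lambda\,\mathrm{diag}(b)$. For an extension $(U,S)$, let $\omega$ be the likelihood ratio that changes the law of the $m$ open rows of $WU$ from $N(0,I)$ to $N(0,I+B)$. Under the new law, $\xi_i$ is shifted by $\ln(1+\lambda b_i)$. Moreover, $\ln\omega$ has mean $(\lambda^2/(24\alpha^2)+o(1))w$ and variance $O(w)$. Together with (F3), this shows that the event
$$\mathcal E=\Big\{|\xi(Z)-(\lambda-1)b|\le\sqrt\tau,\ \ s_{\min}(Z)\ge0.9,\ \ \ln\omega\le\big(\tfrac{\lambda^2}{24\alpha^2}+\tau\big)w\Big\}$$
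has probability $1-o(1)$ under the new law.

Let $F$ be the average of $\omega\mathbf 1_{\mathcal E}$ over all extensions, so $\mathbb EF=1-o(1)$. For two extensions with $K=U^\top U'$, a Gaussian integral gives
$$\mathbb E[\omega\omega']=\det(I-K^\top BKB)^{-|S\cap S'|/2}\le\exp(m\|B\|^2\|K\|_F^2).$$
Since $\|B\|\le2k/w$, this is at most $e^{C\tau w}$ for a non-exceptional pair. Exceptional pairs contribute at most $e^{-w}2^w$ to $\mathbb EF^2$, because $\omega\le2^w$ on $\mathcal E$. The Paley–Zygmund inequality gives $\Pr[F\ge1/4]\ge e^{-C\tau w}$.

When $F\ge1/4$, at least $Ne^{\rho w}$ extensions satisfy $\mathcal E$. By (F2), with probability $1-o(1)$, $W$ is within Frobenius distance $C\sqrt{\tau w}$ of a matrix for which this happens. This perturbation moves each $Z$ by at most $C\sqrt\tau$.

If $Z=QP$ is the QR decomposition, then $d\xi_i=2(Q^\top dZ\,P^{-1})_{ii}$. So $\xi$ is $4$-Lipschitz along segments on which $s_{\min}\ge1/2$. The claim follows.

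**Step 3: Whitening.** Consider two gatings at one layer. On $\{\|W\|\le3\sqrt w\}$, the quantity
$$\big\|Z^\top Z'-\sigma^2|S\cap S'|\,U^\top U'\big\|_F\tag{1}$$
is $12/\sqrt w$-Lipschitz in $W$. Its mean square is $O(k^2/w)=O(\sqrt k)$. By (F2), the probability that $\|W\|\le3\sqrt w$ and (1) exceeds $k^{1/3}$ is at most $e^{-ck^{2/3}w}$. Hence, with probability $1-o(1)$, (1) is at most $k^{1/3}$ for all layers and all pairs of gatings, of which there are at most $4^{w\ell}$.

Taking the two gatings equal gives $\|Z\|_F^2=k+o(k)$. An extension retained in Step 1 or 2 has $|\xi(Z)|=O(1)$, so $\sum r_i\ge k-O(\sqrt k)$. Its new frame $Q$ therefore satisfies
$$\|Q-Z\|_F^2=k-2\sum_ir_i+\|Z\|_F^2=o(k).$$
By induction, the frames of any two retained gatings satisfy
$$\frac{\|U^\top U'\|_F}{\sqrt k}\le\prod_l\frac{|S_l\cap S_l'|}m+o(1).$$
If $\|U^\top U'\|_F^2>\tau k$, the two gatings thus differ in at most $Lw$ gates, where $L=2\ln(2/\sqrt\tau)$. Each gating has at most $(e\ell)^{Lw}$ such neighbours. The hypothesis of Step 2 therefore holds whenever $N\ge e^w(e\ell)^{Lw}$.

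**Step 4: Corrections.** We claim that there is an absolute $c_2>0$ with the following property. Starting from any frame, with probability $1-o(1)$ some balanced gating of five layers has drift within $c_2/10$ of $-5b+c_2\theta$.

For a small $c_1>0$, random selection gives $\lceil e^{c_1w}\rceil$ sets of size $m$ with pairwise intersections at most $0.3w$. Use each set in four successive layers. Bernstein's inequality and a net bound the operator norm of the matrix in (1) by $0.005$, except with probability $e^{-cw}$. For small $c_1$, this holds for all pairs with probability $1-o(1)$.

Each layer then maps a bound $x$ on $\|U^\top U'\|$ to $(0.6x+0.01)/0.99$. After four layers, all overlaps are below $1/4$. As in Step 1, at least half of these gatings have total drift $-4b+o(1)$.

Use a fixed $m$-set in the fifth layer. Changing the row covariance to $\mathrm{diag}(e^{c_2\theta_i})$ shifts the drift by exactly $c_2\theta$. For $c_2\le1$, it has relative entropy at most $mc_2^2/2$. By the entropy inequality, the event $|\xi+b-c_2\theta|\le c_2/20$ has probability at least $e^{-c_2^2w}$ under the original law. Choose $2c_2^2<c_1$ and apply Lemma 2.2.

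**Step 5: Assembly.** Choose $\delta$ small, then $\tau$ small with $C\sqrt\tau\le\delta c_2/10$, then $n$ large. Put
$$t=\lceil\sqrt n\rceil,\qquad r=\lceil\delta n\rceil,\qquad\ell=t+n+5r,\qquad\lambda=\ell/n\le1+6\delta.$$
Use $t$ free layers, then $n$ selecting layers, then $r$ corrections.

The free layers give $N\ge e^{tw/2}\ge e^w(e\ell)^{Lw}$. Selecting layers increase $N$, so Step 2 applies at each of them. Each correction succeeds for at least half the population with probability $1-o(1)$. At least $e^{n\rho w}\ge e^{\ell w(R(\alpha)-\eta)}$ gatings remain.

The multiples of $b$ cancel, since $n(\lambda-1)=t+5r$. Each total drift is therefore within $nC\sqrt\tau+rc_2/10+o(1)\le rc_2/2$ of $rc_2\theta$. Take $c_*=rc_2$. ∎

## B Results in Section 3

Write $R=R(\alpha)$.

### Proof of Lemma 3.2

By orthogonal invariance, assume $X=\mathrm{diag}(e^{a_i/2})$ with $a_1\ge\dots\ge a_k$. Divide the block into $p=\lfloor(n-1)/\ell\rfloor$ stages of $\ell$ layers and a final stage with a fixed balanced gating. Since $|a|\le6\gamma n\sqrt k$, we can choose $\gamma$ so that $|a|/p\le c_*/4$.

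We draw a gating stage by stage. Let $\xi^{(j)}$ be the drift of stage $j$, and put $x_j=\xi^{(1)}+\dots+\xi^{(j)}+ja/p$. At stage $j+1$, apply Lemma 2.3 with $\theta=-x_j/|x_j|$, or any $\theta$ if $x_j=0$. If its conclusion holds, choose uniformly among the gatings it provides. Otherwise use a fixed balanced gating.

A fixed gating has $\mathbb E|\xi|^2=O(1)$ uniformly in $k$, and failure has probability $o(1)$. So for large $k$, the conditional mean of $\langle\xi^{(j+1)},\theta\rangle$ is at least $c_*/4$. It follows that $|x_j|^2+C(p-j)$ is a nonnegative supermartingale.

Let $\beta=\gamma/(10k^2)$. By the maximal inequality and standard tail bounds, the following hold except with probability $O(1/n)$:

- All $|x_j|$ and the norm of the final drift are at most $\beta n$.
- At least $(1-\eta/2)p$ stages succeed.
- Every weight matrix has norm at most $n$.

Let $P_1,\dots,P_{p+1}$ be the triangular factors of the stages. Put $A_0=X$ and $A_j=\mathrm{diag}(P_j)A_{j-1}$. For $j\le p$, the diagonal of $A_j$ is $\exp(((1-j/p)a+x_j)/2)$. The matrices $N_j=A_j^{-1}P_jA_{j-1}$ are upper triangular with unit diagonal. Because $a$ is decreasing, their entries are bounded by $M=Cn^\ell e^{2\beta n}$.

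Expand $N_{p+1}\cdots N_1$ into products of strictly triangular matrices. Products of $k$ such matrices vanish, so the norm is at most $(CnM)^k$. The determinant is one, so the inverse has norm at most $(CnM)^{k^2}$. Up to an orthogonal factor, $J_GX=A_{p+1}N_{p+1}\cdots N_1$. Hence $J_GX\in\mathcal K_{\gamma n}$ for large $n$.

By Markov's inequality, with probability $1-O(1/n)$ over the weights, the three properties hold with conditional probability at least $1/2$. Each gating with these properties is drawn with conditional probability at most $e^{-(1-\eta/2)p\ell w(R-\eta)}$. There are therefore at least $e^{nw(R-2\eta)}$ of them. ∎

### Proof of Lemma 3.3

Let $f=\sum_G\mathbf 1_{\mathcal K_{\gamma n}\cap J_GA}$, summed over balanced gatings. All integrals use Haar measure. Lemma 3.2, invariance and Markov's inequality give, with probability $1-O(1/n)$,
$$\int f\ge\tfrac12e^{nw(R-2\eta)}|A|.$$

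Call $G,G'$ *near* if $|S_l'\setminus S_l|<k$ in every layer. Each $G$ has at most $w^{2kn}\le e^{\eta wn/2}$ near gatings. Near pairs thus contribute at most $e^{\eta wn/2}\int f$ to $\int f^2$.

For any other pair, write $J_G=\Theta V$ and $J_{G'}=\Theta V'$, where $\Theta$ is the last weight matrix. Let $P$ be the Gram determinant of the $2k$ columns of $(V,V')$.

The polynomial $P$ is not identically zero. Indeed, at a layer with $|S_l'\setminus S_l|\ge k$, the two signals generically have joint rank $2k$. Later layers generically preserve this rank, since they open at least $2k$ gates.

Up to a power of $\sigma$, $P$ is an integer polynomial in $O(n)$ standard Gaussians, of degree at most $4k$ in each. Factor it in one variable $x$, and use Hölder's inequality with $\sup_{z\in\mathbb C}\mathbb E|x-z|^{-1/2}<\infty$. Repeat on the leading coefficient until a nonzero integer remains. This gives $\mathbb EP^{-1/(8k)}\le e^{Cn}$.

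Given $V,V',J_G$, the Lebesgue density of $J_{G'}$ is at most $C(\det(V^\top V)/P)^{k/2}$. For $X\in A$, the set $J_GAX^{-1}$ has volume at most $e^{Cn}|\det J_G|^k|A|$. Fixed positive moments of $\det(V^\top V)$ and $|\det J_G|$ are at most $e^{Cn}$. Using $\min(1,x)\le x^\vartheta$ and Cauchy–Schwarz,
$$\Pr[J_{G'}X\in J_GA]\le e^{Cn}|A|^\vartheta.$$
Integrate over $X\in A$, sum over at most $4^{wn}$ pairs, and apply Markov's inequality. With probability $1-O(1/n)$,
$$\int f^2\le e^{\eta wn/2}\int f+e^{Cn}|A|^{1+\vartheta}.$$
The lemma follows from $|\{f>0\}|\ge(\int f)^2/\int f^2$. ∎

### Proof of Theorem 3.1

Lemma 2.1 gives (ii) and the upper bound on the rate in (i). For the lower bound, we may assume $\eta<R/5$. Fix $\delta>0$, and let
$$\epsilon=e^{-dw(R-4\eta)/k^2},\qquad B_\epsilon=\{X:\|X-I\|\le\epsilon\}.$$

**Step 1: Reaching constant measure.** Split a network of large depth $d'$ into blocks of depths $n_J,\dots,n_0$, listed from input to output. Take $n_j=(j_0+j)^2$ with $J$ maximal, and add the remainder to $n_J$. For large $j_0$, we have $n_j\le3n_{j-1}$, and the failure probabilities $O(1/n_j)$ sum to at most $\delta$. Put $\mathcal K=\mathcal K_{\gamma n_0}$. Iterating Lemma 3.2 gives:

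(a) For all $d'\ge d_0$, with probability at least $1-\delta$, some $J_G$ lies in $\mathcal K$.

Now iterate Lemma 3.3, starting from $B_\epsilon$. Let $h=\ln(1/|A|)$ and $\rho=w(R-3\eta)$. A block of depth $n$ replaces $h$ by at most
$$\max\{h-\rho n,\ (1-\vartheta)h+Cn\}\le\max\{h-\rho n,\ C'n\},$$
where $C'=(C+\rho)/\vartheta$. Initially $h=dw(R-4\eta)+O(1)$. This is at most $\rho d'$ when $d'=d-O(1)$ and $d$ is large. Also, $C'n_j-\rho\sum_{i<j}n_i$ is bounded above uniformly in $j$ and $J$. Hence there is $\delta_1>0$, independent of $d$, such that:

(b) For $d'=d-O(1)$ and large $d$, with probability at least $1-\delta$, the set $A=\mathcal K\cap\bigcup_GJ_GB_\epsilon$ has $|A|\ge\delta_1$.

**Step 2: Lucky blocks.** Consider a block of depth $D$, and the neuron groups $\mathsf P=[k]$ and $\mathsf Q=[2k]\setminus[k]$. Call the block *lucky* if all its $k\times k$ weight submatrices of the types input-to-$\mathsf P$, $\mathsf P$-to-$\mathsf P$, $\mathsf Q$-to-$\mathsf Q$ and $\mathsf Q$-to-output are within $1/(2D)$ of $I$. This has probability $p_D>0$.

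For $1\le i\le D-2$, open $\mathsf P$ up to layer $i$ and $\mathsf Q$ afterwards. The resulting matrix $M_i$ uses a $\mathsf P$-to-$\mathsf Q$ submatrix that no other $M_j$ uses. Condition on the submatrices that define luck. In a lucky block, the $M_i$ are then independent, and each is a Gaussian matrix multiplied on both sides by elements of $\mathcal K_1$.

Their densities on the compact set $\mathcal K^{-1}T\mathcal K^{-1}$ are thus bounded below independently of $D$. For large $D$, they hit any given subset of Haar measure at least $\delta_1$ with conditional probability at least $1-\delta$.

**Step 3: Reaching $T$.** Mark $\lceil\ln(1/\delta)/p_D\rceil$ disjoint consecutive slots of depth $D$, ending $d_0$ layers before the output. Each slot divides the network into three independent parts. Apply (b) to the prefix to obtain $A$, and (a) to the suffix to obtain $Y\in\mathcal K$.

If some $M_i$ lies in $Y^{-1}TA^{-1}$, then $YM_iJ_GX=T$ for some prefix gating $G$ and some $X\in B_\epsilon$. This implies $\epsilon_d(T)\le2\epsilon\|T\|$. The probability that a given slot is lucky and this inequality fails is therefore at most $3\delta p_D$. The probability that no slot is lucky is at most $\delta$. Hence, for large $d$,
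$$\Pr[\epsilon_d(T)>2\epsilon\|T\|]\le\delta+3\delta(1+\ln(1/\delta)).$$
Since $\delta$ is arbitrary, renaming $5\eta$ as $\eta$ completes the proof. ∎

## C Results in Section 4

### Proof of Lemma 4.2

Throughout, $c_0$ is small and $C_1$ is then taken large. The hypothesis on $D$ makes each of $k$, $k^3/w$ and $k^2/D$ a small fraction of $w$.

**Step 1: The gatings.** Let $m=\lfloor w/64\rfloor$. Consider sets that choose one neuron from each of $m$ disjoint groups of $64$. Two random such sets share more than $m/16$ elements with probability at most $(e/4)^{m/16}$. Greedy selection gives a family $\mathcal C$ with $|\mathcal C|\ge e^{m/50}$ and pairwise intersections at most $m/16$.

Open every gate in the first $D-\ell-2$ hidden layers. Use $g\in\mathcal C$ in the next layer and $H\in\mathcal C^\ell$ in the last $\ell$ layers. Then
$$J_G=\beta k^{-1/2}\,Y_H^\top WX_g,\qquad\beta^2=2^D(m/w)^{\ell+1}k/w.$$
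Here $W$ is standard Gaussian. The $w\times k$ matrices $X_g$ and $Y_H$ are the forward and backward products, normalised to have expected Gram matrix $I$. The three factors use disjoint weights. Choose the largest $\ell$ with $\beta\ge1$. Then $\beta\le9$ and $D/8\le\ell\le D/6$.

For a fixed gating, all normalised partial products have Gram matrices between $I/2$ and $2I$, except with probability $Ce^{-cw/D}$. To see this, note that the quadratic form at a fixed unit vector is a product of independent variables $\chi_a^2/a$ with $a\ge m$. Apply Doob's inequality to its powers $\pm cm/D$, and take a union bound over a $1/4$-net of size $9^k$.

Restrict $g$ to $\lceil e^{m/2400}\rceil$ members of $\mathcal C$. Apply (F3), with $t=\sqrt m/20$, to the rows in each $g$ and in each intersection $g\cap g'$. The normalised layer matrices have singular values in $[0.9,1.1]$ and cross-products of norm at most $1/8$, except with probability $Ce^{-cm}$. Thus $X_g=U_gP_g$, where the frames satisfy $\|U_g^\top U_{g'}\|\le1/4$ and each $P_g$ has singular values in $[1/2,2]$.

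Condition on these matrices. We need $Y_H^\top WU_g\in A_g$ for some $g,H$, where $A_g=\beta^{-1}\sqrt kAP_g^{-1}$. A standard Gaussian matrix lies in $4\sqrt k\,\mathbb B$ with probability at least $1/2$, so $\mathrm{vol}(\sqrt k\,\mathbb B)\ge4^{-k^2}$. Consequently,
$$A_g\subseteq6\sqrt k\,\mathbb B,\qquad\mathrm{vol}(A_g)\ge e^{-m\ell/100}.$$

**Step 2: A second moment.** Fix $g$. Number the layers of $H$ backwards, so that $Y_0=I_k$, $Y_j=m^{-1/2}\Pi_{S_j}W_jY_{j-1}$ and $Y_H=Y_\ell$. Put $\Sigma_j=Y_j^\top Y_j$. Call $H$ *good* if $I/2\preceq\Sigma_j\preceq2I$ for all $j$.

Let $N$ be a standard Gaussian $w\times k$ matrix, and let $\phi_H$ be the density of $Y_H^\top N$ given $Y_H$. Define
$$F=\frac1{|\mathcal C|^\ell}\sum_{H\text{ good}}\frac{\mathbf 1\{Y_H^\top N\in A_g\}}{\mathrm{vol}(A_g)\,\phi_H(Y_H^\top N)}.$$
Then $\mathbb E_NF$ is the fraction of good $H$. The diagonal terms contribute at most $e^{-m\ell/50+m\ell/100+Ck^2}\le1$ to $\mathbb E_NF^2$.

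Now take $H\ne H'$ and $a,a'\in A_g$. Let $\Gamma_j$ be the Gram matrix of $(Y_j,Y_j')$. By the rank argument in Lemma 3.3, it is almost surely invertible from the first differing layer onwards. Define
$$\Delta_j=\frac{\det\Gamma_j}{\det\Sigma_j\det\Sigma_j'},\qquad L_j=\mathrm{tr}\big(a^\top\Sigma_j^{-1}Y_j^\top Y_j'\Sigma_j'^{-1}a'\big)-\frac k2\ln\Delta_j.$$
The joint density of $(Y_H^\top N,Y_{H'}^\top N)$ at $(a,a')$ is at most $e^{L_\ell}\phi_H(a)\phi_{H'}(a')$. This follows from $\Gamma_\ell^{-1}\succeq2\Lambda^{-1}-\Lambda^{-1}\Gamma_\ell\Lambda^{-1}$, where $\Lambda=\mathrm{diag}(\Sigma_\ell,\Sigma'_\ell)$.

**Step 3: One layer.** Put $q_j=|S_j\cap S_j'|/m$, which is either $1$ or at most $1/16$. We construct adapted variables $\zeta_j$ such that, when both sequences are good,
$$L_j\le q_jL_{j-1}+\zeta_j,\qquad\text{and always}\quad\mathbb E[e^{\zeta_j}\mid\text{past}]\le e^{Ck^3/m}.\tag{2}$$
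At the first differing layer, $L_{j-1}$ is to be replaced by $73k^2$.

If an earlier Gram bound has failed, set $\zeta_j=0$. Otherwise put $U=Y_{j-1}\Sigma_{j-1}^{-1/2}$ and $Z=m^{-1/2}\Pi_{S_j}W_jU$, with primed analogues. Write $K=U^\top U'$ and $q=q_j$.

*The trace term.* Let $h$ apply $s\mapsto s/\max(s^2,1/4)$ to singular values. On good sequences, $h(Z)=Z(Z^\top Z)^{-1}$. Put $B=\Sigma_{j-1}^{-1/2}aa'^\top\Sigma_{j-1}'^{-1/2}$, so $\|B\|\le72k$. The old trace term is $\langle K,B\rangle$, and the new one is $\langle h(Z)^\top h(Z'),B\rangle$. Set
$$\zeta^{\rm tr}=\langle h(Z)^\top h(Z')-qK,\ B\rangle.$$
By (F4) and $\|h(Z)\|\le2$, this is $C\sqrt{k^3/m}$-Lipschitz in $W_j$.

To bound its mean, put $E=h(Z)-Z$. Since $|h(s)-s|\le2|s^2-1|$, we have $\mathbb E\|E\|_F^2\le8k^2/m$. Also $\mathbb E[Z^\top Z']=qK$. Conditioning on $W_jU$ and using exchangeability of the rows gives
$$\mathbb E[E^\top Z']=q\big(\mathbb E[h(Z)^\top Z]-I\big)K.$$
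This has norm at most $\Pr[s_{\min}(Z)<1/2]\le2e^{-cm}$, and the other cross term is symmetric. Hence $\mathbb E\zeta^{\rm tr}\le Ck^3/m$. By (F2), $\mathbb Ee^{2\zeta^{\rm tr}}\le e^{Ck^3/m}$.

*The determinant term.* Let $\Gamma$ be the Gram matrix of $(Z,Z')$ and $\bar\Gamma$ its conditional mean. Concavity of the logarithm gives
$$\det\bar\Gamma=\det(I-q^2KK^\top)\ge\Delta_{j-1}^q.$$
At a differing layer, we also have $\det\bar\Gamma\ge e^{-kq}$. Set
$$\zeta^{\det}=\frac k2\ln\frac{\det\bar\Gamma\,\det(Z^\top Z)\det(Z'^\top Z')}{\det\Gamma}.$$
The first assertion in (2) holds with $\zeta_j=\zeta^{\rm tr}+\zeta^{\det}$.

The matrix $\tilde\Gamma=\bar\Gamma^{-1/2}\Gamma\bar\Gamma^{-1/2}$ is a sum of outer products of independent centred Gaussian vectors. Their covariances $\Omega_i$ satisfy $\sum\Omega_i=I$ and $\Omega_i\preceq I/\nu$, where $\nu=\lfloor m/3\rfloor$. A Gaussian integral gives
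$$\mathbb E\det\tilde\Gamma^{-3k}=(2\pi)^{-6k^2}\int_{\mathbb R^{2k\times6k}}\prod_i\det(I+V^\top\Omega_iV)^{-1/2}\,dV.$$
By Jensen's trace inequality,
$$\sum_i\ln\det(I+V^\top\Omega_iV)\ge\sum_i\mathrm{tr}\big(\nu\Omega_i\ln(I+VV^\top/\nu)\big)=\nu\ln\det(I+VV^\top/\nu).$$
Equality holds for $\nu$ vectors of covariance $I/\nu$. Applying (F1) to that case yields
$$\mathbb E\det\tilde\Gamma^{-3k}\le(1-8k/\nu)^{-6k^2}.$$
Also by (F1), $\mathbb E\det(Z^\top Z)^{3k}\le(1+6k/m)^{3k^2}$. Hölder's inequality gives $\mathbb Ee^{2\zeta^{\det}}\le e^{Ck^3/m}$, and Cauchy–Schwarz completes (2).

**Step 4: Summing over pairs.** Suppose $H,H'$ agree in $t$ layers. Put $\pi_j=\prod_{i>j}q_i$, so $\sum_{j=1}^\ell\pi_j\le t+2$. Iterating (2) from the first differing layer gives
$$L_\ell\le73k^2\,16^{-(\ell-t)}+\sum_j\pi_j\zeta_j.$$
We have $16^{-(\ell-t)}\le(t+1)/\ell$. Conditional Jensen therefore gives
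$$\mathbb E[e^{L_\ell};\,H,H'\text{ good}]\le e^{(t+1)u},\qquad u=C(k^3/m+k^2/\ell)\le\eta_0m,$$
where $\eta_0=1/20000$. For uniformly random $H,H'$, the count $t$ is binomial with parameters $\ell$ and $1/|\mathcal C|$. Thus
$$\mathbb EF^2\le1+e^u(1+e^u/|\mathcal C|)^\ell\le3e^{\eta_0m}.$$

By Markov's inequality, except with probability $Ce^{-cw/D}$ over the backward weights, $\mathbb E_NF\ge1/2$ and $\mathbb E_NF^2\le3e^{2\eta_0m}$. In that case,
$$\Pr_N[\exists H:Y_H^\top N\in A_g]\ge e^{-2\eta_0m}/12.$$
By Markov's inequality again, this holds for at least half of the $g$, except with probability $Ce^{-cw/D}$. Since $4\eta_0<1/2400$, Lemma 2.2 applied to $W$ finds a successful pair $g,H$, except with probability $Ce^{-cm}$. ∎

### Proof of Theorem 4.1

Let $D_0=\lceil C_1(k^2/w+\ln w)\rceil$. Since $w\ge Ck^{3/2}$, Lemma 4.2 applies to every depth in $[D_0,2D_0]$, with failure probability at most $\delta=Ce^{-cw^{2/3}}$.

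**Step 1: Expansion.** Let $\mu$ be the uniform probability measure on $\mathcal U=I+\frac12\mathbb B$, and put $\tau=e^{-c_0wD_0/2}$. For $A\subseteq\mathcal U$ of positive measure and an independent block, let
$$A^+=\{X\in\mathcal U:J_GX\in A\text{ for some }G\}.$$
We claim that, with probability at least $1-4\delta$,
$$\mu(A^+)\ge\min\{1/4,\ \mu(A)/(8\tau)\}.\tag{3}$$

Draw $X_1,\dots,X_n$ independently from $\mu$, with $n=\lceil\tau/\mu(A)\rceil$. Then $\tau\le n\mu(A)\le1$. Put $f(M)=\sum_i\mathbf 1\{MX_i\in A\}$. Matrices in $\mathcal U$ have singular values in $[1/2,3/2]$, and those with $f(M)>0$ have singular values in $[1/3,3]$. Changing variables gives
$$\int f\,dM\ge(2/3)^{k^2}n\,\mathrm{vol}(A),\qquad\mathbb E\int f^2\,dM\le2\cdot6^{k^2}n\,\mathrm{vol}(A).$$
Hence, for at least half of the tuples $(X_i)$,
$$\mathrm{vol}\{f>0\}\ge\frac{\tau\,\mathrm{vol}(\mathbb B)}{4\cdot27^{k^2}}\ge e^{-c_0wD_0}\mathrm{vol}(\mathbb B).$$
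For each such tuple, Lemma 4.2 shows that some $X_i$ lies in $A^+$, except with probability $\delta$. If $\mu(A^+)\le1/(4n)$, at least a quarter of all tuples are of this kind and miss $A^+$. By Fubini's theorem, this has probability at most $4\delta$, which proves (3).

**Step 2: One orthogonal target.** Split the network into $\lfloor d/D_0\rfloor$ blocks with depths in $[D_0,2D_0]$. Start from $A=I+\epsilon\mathbb B$, which has $\mu(A)=(2\epsilon)^{k^2}$. Apply (3) from the output towards the input, leaving the input block unused.

Each application gains a factor of at least $e^{c_0wD_0/4}$ until the measure reaches $1/4$. The hypothesis on $d$ ensures that it does. By Lemma 4.2, the input block then hits the resulting set. Thus $\epsilon_d(I)\le\epsilon$, except with probability $4d\delta$. By invariance, the same holds for each fixed orthogonal target.

**Step 3: All targets.** Add $k$ auxiliary inputs and outputs with independent weights. Cut the network into two halves by opening $2k$ gates in a middle layer. Apply Step 2 to each half, in dimension $2k$ and with accuracy $\epsilon/3$.

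By Markov's inequality, except with probability $O(d\delta)$, each half approximates a set of orthogonal matrices of Haar probability greater than $1/2$. Every orthogonal matrix is a product of one element from each of two such sets. It is therefore approximated to within $2\epsilon/3+\epsilon^2/9\le\epsilon$.

Finally, each $T\in\mathbb B$ is the upper left corner of its orthogonal Halmos dilation
$$\begin{pmatrix}T&(I-TT^\top)^{1/2}\\(I-T^\top T)^{1/2}&-T^\top\end{pmatrix}.$$
Discarding the auxiliary inputs and outputs proves the theorem. ∎

### Proof of Corollary 4.3

Cut the network into $L$ blocks of depth at least $\lfloor d/L\rfloor$. Apply Theorem 4.1 to each with accuracy $\epsilon'=\epsilon/(2L^2)$, and choose gatings whose matrices satisfy $\|J_i-T_i\|\le\epsilon'$.

Set the biases in layer order. All pre-activations are bounded on the unit ball, so large positive or negative biases realise the chosen gates inside each block. Block $i$ is then affine with linear part $J_i$. At its $k$ output neurons, choose the biases to make the offset equal to $b_i$, and close the other neurons in that layer.

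The network now computes $f$ with each $T_i$ replaced by $J_i$. The input to every layer of $f$ has norm at most $L$, so the errors satisfy $e_i\le(1+\epsilon')e_{i-1}+L\epsilon'$ with $e_0=0$. Hence $e_L\le2L^2\epsilon'=\epsilon$. ∎
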